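\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ceuc}{C_{\mathrm{Euc}}}
\newcommand{\Cml}{C_{\mathrm{ML}}}
\newcommand{\Cb}{C_{\mathrm{BPSK}}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Capacity of Euclidean Decoding on Fourier-Curve Constellations with Tangent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far coding can compensate a Euclidean decoder for tangent noise on a finite Fourier-curve constellation with $k$ harmonics. For uniform constellations of even size, we determine the mismatch capacity exactly once the tangent noise exceeds an explicit, conservative threshold that depends on the constellation and the signal-to-noise ratio (SNR). It equals the capacity of binary signaling on one antipodal pair. For any fixed constellation and SNR, as the tangent noise grows the mismatch capacity tends to the capacity of the longest tangent-orthogonal chord. This limit is zero for uniform constellations of odd size, although for $k\ge2$ the matched capacity tends to the logarithm of the constellation size. For every noise fraction and sufficiently high SNR, we also determine the capacity optimized over constellations to within seven nats, uniformly in $k$. The upper bounds come from a single-letter converse that compares expected maxima of decoding scores. On odd uniform constellations it improves on the genie-receiver bound by an unbounded factor.
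\end{abstract}

\section{Introduction}
In additive white Gaussian noise (AWGN), a good outer code takes the Euclidean decoder to the capacity of the constellation. Noise directed along the tangents of a curved constellation behaves differently. A matched receiver can read the symbol from the direction of the noise, whereas a Euclidean receiver sees only a perturbation of its scores. The resulting symbol errors do not by themselves limit the rate, since the transmitter may design its code for the Euclidean receiver. What rate can the best such code achieve?

We study this question on the Fourier curve
\begin{equation}
\bm{x}(\theta)=\frac1{\sqrt k}\bigl(\cos\theta,\sin\theta,\ldots,\cos k\theta,\sin k\theta\bigr)\in\R^{2k},
\label{eq:curve}
\end{equation}
in the tangent-noise model of Han \emph{et al.}~\cite{han}. They call two symbols a \emph{phantom pair} if their chord is orthogonal to both tangents, and they single out these pairs because the matched pairwise error is then tractable. We show that phantom pairs also have an operational meaning: in strong tangent noise, one phantom pair accounts for the capacity of Euclidean decoding.

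The analysis in~\cite{han} is uncoded. Its sequel~\cite{hancoded} exhibits a Euclidean symbol-error floor and evaluates particular codes and bit-interleaved achievable rates, without a converse. Our question concerns the mismatch capacity~\cite{csiszar,merhav,lapidoth}, for which no general single-letter formula is known; see~\cite{scarlett} for a recent account. Single-letter upper bounds were obtained by Asadi Kangarshahi and Guill\'en i F\`abregas~\cite{asadi} and by Somekh-Baruch~\cite{sbmulticast,sbgenie}. The closest earlier work is the genie-receiver bound~\cite{sbgenie}, the tightest of these, from which we take the auxiliary receiver and the symmetrization over pairs of codewords. We add a comparison of shifted maxima, of the kind studied for Gaussian vectors in~\cite{vitale}, and apply it one coordinate at a time as in the proof of the contraction principle~\cite{ledoux}. We also use a number-theoretic theorem of Cyr~\cite{cyr} and classical multilevel codes~\cite{leech,imai}.

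We prove: (i)~a converse valid for all codes (Theorem~\ref{thm:converse}); (ii)~the exact capacity of uniform even constellations above a finite tangent-noise threshold (Theorem~\ref{thm:exact}); (iii)~the strong-noise limit at fixed SNR for every finite constellation (Theorem~\ref{thm:limit}), which the bound of~\cite{sbgenie} misses on uniform odd constellations (Proposition~\ref{prop:separation}); and (iv)~bounds for optimized constellations that differ by an absolute constant at high SNR (Theorem~\ref{thm:gap}). We have not optimized the constants.

\section{Model and decoders}
The curve~\eqref{eq:curve} lies on the unit sphere and has constant speed $v_k$, where $v_k^2=k^{-1}\sum_{m=1}^k m^2$, so that $k/\sqrt3\le v_k\le k$. Let $\hat{\bm t}(\theta)=\bm x'(\theta)/v_k$. A constellation is a set $\Theta\subset[0,2\pi)$ of finite size $M\ge2$, and $\Theta_M=\{2\pi q/M:0\le q<M\}$ is the uniform one. We write $\bar a=a+\pi \pmod{2\pi}$ for the antipode of $a$.

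In~\cite{han}, the signal has power $1-\beta$, the tangent noise has power $\beta\in[0,1)$, and the channel noise has variance $\sigma_c^2>0$ per dimension. After division by $\sqrt{1-\beta}$, the input $a\in\Theta$ produces
\begin{equation}
\bm Y=\bm x(a)+s\,\xi\,\hat{\bm t}(a)+\tau\bm W,
\qquad
s=\sqrt{\frac{\beta}{1-\beta}},\qquad \tau=\frac{\sigma_c}{\sqrt{1-\beta}},
\label{eq:channel}
\end{equation}
where $\xi\sim\mathcal N(0,1)$ and $\bm W\sim\mathcal N(\bm0,\bm I_{2k})$ are independent. We call $\tau^{-2}$ the SNR and put $\nu=\sqrt{s^2+\tau^2}$.

A code is a list of words in $\Theta^n$, sent over $n$ independent uses of~\eqref{eq:channel}. The Euclidean decoder outputs the codeword $w$ minimizing $\sum_j\|\bm Y_j-\bm x(w_j)\|^2$, and ties count as errors. Its capacity $\Ceuc(\Theta)$ is the supremum of the rates attainable with vanishing average error probability. The matched capacity $\Cml(\Theta)$ is the Shannon capacity of~\eqref{eq:channel}. Rates are in nats per use.

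The chord length and its tangential component depend only on the offset $\Delta$:
\begin{align}
\delta(\Delta)^2&=\|\bm x(\theta+\Delta)-\bm x(\theta)\|^2=\frac2k\sum_{m=1}^k(1-\cos m\Delta)\le4,
\label{eq:delta}\\
g(\Delta)&=\langle\bm x(\theta+\Delta),\hat{\bm t}(\theta)\rangle=\frac1{kv_k}\sum_{m=1}^k m\sin m\Delta .
\label{eq:g}
\end{align}
Since $g$ is odd, distinct symbols $a,b$ form a phantom pair exactly when $g(b-a)=0$. When $a$ is sent, the \emph{score} of $b$ is
\begin{equation}
S_a(b)=\langle\bm x(b)-\bm x(a),\bm Y\rangle=U_a(b)+s\,\xi\,g(b-a),
\label{eq:score}
\end{equation}
where
\[
U_a(b)=-\tfrac12\delta(b-a)^2+\tau\langle\bm x(b)-\bm x(a),\bm W\rangle,\qquad \E U_a(b)\ge-2 .
\]
Decoding is correct exactly when every other codeword has negative total score.

Throughout, $G$ is standard normal, $Q(y)=\Pr(G>y)$, and $h$ is the binary entropy function. The binary-input channel with output $\pm\mu+G$ has capacity
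\[
\Cb(\mu)=\log2-\E\log\bigl(1+e^{-2\mu(\mu+G)}\bigr).
\]
For a code that uses only the two symbols of a phantom pair, the scores do not involve $\xi$ and are those of maximum-likelihood decoding in AWGN. Hence
\begin{equation}
\Ceuc(\Theta)\ge\Cb\bigl(\delta(b-a)/(2\tau)\bigr)\quad\text{for every phantom pair }a,b\in\Theta .
\label{eq:achieve}
\end{equation}

\section{Comparison bounds}
For integrable random vectors $A,A'$ indexed by the same finite set, write $A\preceq A'$ if
\begin{equation}
\E\max_b\,\bigl(c_b+A(b)\bigr)\le\E\max_b\,\bigl(c_b+A'(b)\bigr)
\quad\text{for all real }(c_b).
\label{eq:order}
\end{equation}
The relation depends only on the two laws. By dominated convergence, \eqref{eq:order} persists when some, but not all, of the $c_b$ equal $-\infty$. By Jensen's inequality, $A\preceq A'$ whenever $A$ is coordinatewise at most a conditional expectation of $A'$.

\begin{definition}[Admissible and separating receivers]
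An \emph{auxiliary receiver} consists of a channel from $\Theta$ with densities $p(z|a)$ and a real function $\psi(a,b,z)$ with $\psi(a,a,z)=0$. It is \emph{admissible} if, for every $a\in\Theta$,
\[
\psi(a,\cdot,Z)\preceq S_a\quad\text{when }Z\sim p(\cdot|a).
\]
It is \emph{separating} if there is $\epsilon>0$ such that
\begin{equation}
\psi(a,b,z)+\psi(b,a,z)\ge\epsilon\quad\text{whenever }a\ne b\text{ and }p(z|a)p(z|b)>0 .
\label{eq:separating}
\end{equation}
\end{definition}

\begin{theorem}[Comparison converse]\label{thm:converse}
Fix an admissible receiver and $p_0>0$. Let $\mathcal C\subset\Theta^n$ be a code in which every word is decoded correctly with probability at least $p_0$. Let $X^n$ be uniform on $\mathcal C$, let $Z^n$ be its output through the memoryless auxiliary channel, and let $\widetilde X^n$ be a conditionally independent copy of $X^n$ given $Z^n$. Then
\begin{equation}
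\E\sum_{j=1}^n\psi(X_j,\widetilde X_j,Z_j)\le2\nu\sqrt{n/p_0}.
\label{eq:key}
\end{equation}
If the receiver is also separating, then $H(X^n|Z^n)=o(n)$ uniformly over such codes, and
\begin{equation}
\Ceuc(\Theta)\le\max_{P_X}I(X;Z).
\label{eq:converse}
\end{equation}
In that case the probability of correct decoding tends to zero at every rate above this bound.
\end{theorem}

\begin{IEEEproof}
Fix a transmitted word $u\in\mathcal C$. Let $S^{(j)}$ be the score vector at time $j$, and put
\[
\Gamma=\max_{w\in\mathcal C}\sum_jS^{(j)}(w_j).
\]
Since $|g|\le1$ and $\delta\le2$, the variable $\Gamma$ is a $2\nu\sqrt n$-Lipschitz function of the standard Gaussian vector $(\xi_j,\bm W_j)_{j\le n}$. The Gaussian Poincar\'e inequality gives $\Var\,\Gamma\le4\nu^2n$. Correct decoding implies $\Gamma=0$, so $p_0(\E\Gamma)^2\le\Var\,\Gamma$. Thus $\E\Gamma\le2\nu\sqrt{n/p_0}$.

Take independent $Z_j\sim p(\cdot|u_j)$, independent also of the scores, and replace $S^{(j)}$ by $\psi(u_j,\cdot,Z_j)$ for $j=1,\ldots,n$ in turn. At step $j$, condition on the vectors at all other times. The maximum then has the form $\max_b(c_b+S^{(j)}(b))$, where $c_b$ is the best total over the other times among words with $w_j=b$. By admissibility, the replacement does not increase the expectation. Therefore
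\[
\E\max_{w\in\mathcal C}\sum_j\psi(u_j,w_j,Z_j)\le2\nu\sqrt{n/p_0}.
\]
Averaging over $u$ and using $\widetilde X^n\in\mathcal C$ proves~\eqref{eq:key}.

The triples $(X^n,\widetilde X^n,Z^n)$ and $(\widetilde X^n,X^n,Z^n)$ have the same law, and $p(Z_j|X_j)p(Z_j|\widetilde X_j)>0$ almost surely. Adding the two versions of~\eqref{eq:key} and applying~\eqref{eq:separating} gives
\[
d_n:=\frac1n\sum_j\Pr(X_j\ne\widetilde X_j)\le\frac{4\nu}{\epsilon\sqrt{np_0}} .
\]
By data processing and Fano's inequality,
\[
H(X^n|Z^n)\le H(X^n|\widetilde X^n)\le n\bigl(h(d_n)+d_n\log M\bigr)=o(n).
\]
Hence $\log|\mathcal C|\le n\max I(X;Z)+o(n)$.

Finally, suppose a code has average success probability at least $2p_0$. At least a fraction $p_0$ of its words succeed with probability at least $p_0$. These words are distinct, and deleting the others does not lower their success probabilities. The size bound therefore applies to the original code as well, which proves the remaining claims.
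\end{IEEEproof}

The simplest example is the \emph{Gaussian receiver}. For $0<\tau'<\tau$, take
\begin{equation}
\bm Z=\bm x(a)+\tau'\bm W,\qquad
\psi(a,b,\bm z)=-\tfrac12\delta(b-a)^2+\frac{\tau}{\tau'}\langle\bm x(b)-\bm x(a),\bm z-\bm x(a)\rangle .
\label{eq:gaussian}
\end{equation}
It is admissible because $\psi(a,\cdot,\bm Z)=U_a=\E[S_a|\bm W]$. It is separating because the sum in~\eqref{eq:separating} equals $(\tau/\tau'-1)\delta(b-a)^2$. Letting $\tau'\uparrow\tau$ gives
\begin{equation}
\Ceuc(\Theta)\le k\log\bigl(1+1/(2k\tau^2)\bigr)\le1/(2\tau^2).
\label{eq:power}
\end{equation}

\begin{remark}[The genie-receiver bound]\label{rem:genie}
Given a joint channel $P_{\bm YZ|X}$, let $\bm m(a,z)=\E[\bm Y|X=a,Z=z]$. The choice $\psi(a,b,z)=\langle\bm x(b)-\bm x(a),\bm m(a,z)\rangle$ is admissible by Jensen's inequality, and~\eqref{eq:separating} with $\epsilon=0$ becomes
\begin{equation}
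\langle\bm x(b)-\bm x(a),\bm m(a,z)-\bm m(b,z)\rangle\ge0\quad\text{whenever }p(z|a)p(z|b)>0.
\label{eq:genie}
\end{equation}
For inputs of full support, this is the constraint under which $I(X;Z)$ is minimized in~\cite[Theorem~1]{sbgenie}. Indeed, the constraint there asks that certain nonnegative combinations of these terms be nonnegative, and its auxiliary variable can isolate any one term. That theorem is stated for finite outputs; we compare with the same expression evaluated for~\eqref{eq:channel}.
\end{remark}

Strong tangent noise makes many further choices of $\psi$ admissible. For a fixed input $a$, partition $\Theta$ into \emph{levels} according to the value of $g(b-a)$. The zero level consists of $a$ and its phantom partners. Let $g_*>0$ be the smallest difference between the values of two distinct levels, over all $a$.

\begin{proposition}[Levelwise comparison]\label{prop:levels}
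Fix $a\in\Theta$ and $B\ge2$. Let $A$ be a random vector indexed by $\Theta$, defined jointly with $G$, such that $|A(b)|\le B(1+|G|)$ for all $b$. Suppose that $A|_L\preceq U_a|_L$ for every level $L$. If $sg_*\ge13B$, then $A\preceq S_a$. The hypothesis on a level $L$ holds whenever $\E\max_{b\in L}A(b)\le-2$.
\end{proposition}

\begin{IEEEproof}
The last sentence follows from
\[
\E\max_L(c_b+A(b))\le\max_Lc_b-2\le\E\max_L(c_b+U_a(b)).
\]
For the main claim, we may assume that there are at least two levels, since otherwise $S_a=U_a$. Fix $(c_b)$, and let $L$ be a level on which $c^*=\max_bc_b$ is attained. Let $b'$ maximize $c_b$ outside $L$, and put
\[
d=c^*-c_{b'}\ge0,\qquad T=B(1+|G|),\qquad m_L=\E\max_L(c_b+A(b))\le c^*+2B .
\]
The maximum of $c_b+A(b)$ is at least $c^*-T$ on $L$ and at most $c^*-d+T$ off $L$. Thus
\begin{equation}
\E\max_\Theta(c_b+A(b))\le m_L+\E(2T-d)_+ .
\label{eq:upperA}
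\end{equation}
Let $g_L$ be the value of $g(b-a)$ on $L$. Averaging over $\bm W$ and using the hypothesis on $L$ gives
\[
\E\bigl[\max_\Theta(c_b+S_a(b))\,\big|\,\xi\bigr]\ge\max\bigl\{m_L+s\xi g_L,\ c_{b'}-2+s\xi g(b'-a)\bigr\}.
\]
Here $s|g(b'-a)-g_L|\ge13B$ and $m_L-c_{b'}+2\le3B+d$. By the symmetry of $\xi$,
\begin{align}
\E\max_\Theta(c_b+S_a(b))&\ge m_L+\E(13BG-3B-d)_+\notag\\
&=m_L+\tfrac12\E(13B|G|-3B-d)_+\ge m_L+\E(2T+R-d)_+ ,
\label{eq:lowerS}
\end{align}
where $R=B(9|G|-7)/2$. Now
\[
(2T+R-d)_+\ge(2T-d)_++R\,\one\{2T>d\}.
\]
Both $R$ and the indicator are nondecreasing in $|G|$, and $\E R>0$ because $9\sqrt{2/\pi}>7$. Their product therefore has nonnegative mean. Comparing~\eqref{eq:upperA} with~\eqref{eq:lowerS} proves the claim.
\end{IEEEproof}

\section{Finite-constellation geometry and capacity analysis}
To apply Proposition~\ref{prop:levels}, we first locate the phantom pairs of the Fourier curve.

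\subsection{Phantom geometry}
Put $N=2k+1$ and $\Phi_m(u)=\sin mu\cos u-m\cos mu\sin u$. Differentiating
\begin{equation}
\sum_{m=1}^k\cos m\Delta=\frac{\sin Nu}{2\sin u}-\frac12,\qquad u=\frac\Delta2,
\label{eq:dirichlet}
\end{equation}
and the identity $\sum_{m\le k,\ m\text{ odd}}\cos m\Delta=\sin(2\lceil k/2\rceil\Delta)/(2\sin\Delta)$ yields
\begin{equation}
g(\Delta)=\frac{\Phi_N(u)}{4kv_k\sin^2u},\qquad
g(\Delta)-g(\Delta+\pi)=\frac{\Phi_{2\lceil k/2\rceil}(\Delta)}{kv_k\sin^2\Delta}.
\label{eq:gclosed}
\end{equation}
Cyr~\cite[Theorem~1]{cyr} proved that $m\tan\pi\rho=\tan m\pi\rho$ has no solution with $m>1$ an integer and $\rho\in(0,1)\setminus\{1/2\}$ rational. Consequently $\Phi_m(\pi\rho)\ne0$ for all such $m$ and $\rho$. This includes the case $\cos m\pi\rho=0$, in which $\Phi_m(\pi\rho)=\pm\cos\pi\rho$.

\begin{proposition}[Phantom pairs and levels]\label{prop:geometry}
For every $k\ge1$, the following hold.

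\emph{(i)} No three points of the curve are pairwise phantom.

\emph{(ii)} The phantom pairs of $\Theta_M$ are exactly its antipodal pairs.

\emph{(iii)} In $\Theta_M$, no nonzero level contains an antipodal pair.
\end{proposition}

\begin{IEEEproof}
(i) Suppose $g(\Delta)=0$ with $0<\Delta<2\pi$. By~\eqref{eq:g}, $g$ is positive on $(0,\pi/k)$ and negative on $(2\pi-\pi/k,2\pi)$. Hence $\min(u,\pi-u)\ge\pi/(2k)$ and $N\sin u\ge N/k>2$. The equation $\Phi_N(u)=0$ then forces $|\cos Nu|<1/2$, that is, $Nu\in(\pi/3,2\pi/3)$ modulo $\pi$. A sum of two numbers in this set lies outside it. For $a<b<c$, the offsets $b-a$, $c-b$ and $c-a$ therefore cannot all be zeros of $g$.

(ii) We have $g(\pi)=0$, as observed in~\cite{han}. At every other nonzero offset of $\Theta_M$, apply Cyr's theorem to the first formula in~\eqref{eq:gclosed}.

(iii) An antipodal pair other than $\{a,\bar a\}$ has offsets $\Delta$ and $\Delta+\pi$ from $a$, with $\Delta/\pi\in(0,1)$ rational. The second expression in~\eqref{eq:gclosed} is nonzero by Cyr's theorem when $\Delta\ne\pi/2$. It is also nonzero at $\pi/2$, since $|\Phi_m(\pi/2)|=m$ for even $m$.
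\end{IEEEproof}

\subsection{Uniform even constellations and exact capacity}
Let $r$ be the largest size of a nonzero level of $\Theta_M$. Like $g_*$, it depends only on $(k,M)$ and can be read from the values $g(2\pi q/M)$. Define
\begin{equation}
\kappa=\begin{cases}
1/(2+4\tau),&r=1,\\
2^{-r-1}\,Q\bigl((r+1)\tau/2\bigr),&r\ge2 .
\end{cases}
\label{eq:kappa}
\end{equation}

\begin{theorem}[Exact Euclidean capacity]\label{thm:exact}
Let $k\ge1$, let $M\ge4$ be even, and suppose that
\begin{equation}
sg_*\ge13\,(2+2\tau+3/\kappa).
\label{eq:threshold}
\end{equation}
Then
\begin{equation}
\Ceuc(\Theta_M)=\Cb(\eta),\qquad
\eta=\frac{\sqrt{1-\beta}}{\sigma_c}\sqrt{\frac{\lceil k/2\rceil}{k}} .
\label{eq:exact}
\end{equation}
At every larger rate, the probability of correct decoding tends to zero.
\end{theorem}

\begin{IEEEproof}
The antipodal chord has length $\delta_k=2\sqrt{\lceil k/2\rceil/k}$, so $\eta=\delta_k/(2\tau)$ and~\eqref{eq:achieve} gives the lower bound.

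For the converse, fix $\mu>\eta$, and note that $\mu>1/(\sqrt2\,\tau)$. Let $F:\Theta_M\to\{\pm1\}$ be uniformly random subject to $F(\bar b)=-F(b)$, and independent of $G$ and of the input. On input $a$, the auxiliary channel outputs
\[
Z=(F,V),\qquad V=F(a)(\mu+G).
\]
Given $F$, this is a binary-input Gaussian channel. Thus $I(X;Z)=I(X;V|F)\le\Cb(\mu)$ for every input law.

Put $v_0=0$ if $r=1$, and $v_0=(r+1)\tau/2$ otherwise. The indicator $\chi_b=\one\{F(b)V<-v_0\}$ records that the output speaks against $b$. Define $\psi(a,a,Z)=0$ and
\begin{align*}
\psi(a,\bar a,Z)&=-\tfrac12\delta_k^2-\delta_k\tau\bigl(F(a)V-\mu\bigr),\\
\psi(a,b,Z)&=1+\frac3\kappa(\chi_a-\chi_b),\qquad b\notin\{a,\bar a\}.
\end{align*}
The sum in~\eqref{eq:separating} equals $\delta_k(2\tau\mu-\delta_k)>0$ for antipodal pairs and $2$ for all other pairs. The receiver is therefore separating.

We check admissibility by Proposition~\ref{prop:levels} with $B=2+2\tau+3/\kappa$. Under input $a$, we have $\psi(a,\bar a,Z)=-\delta_k^2/2-\delta_k\tau G$, so $|\psi(a,b,Z)|\le B(1+|G|)$ for all $b$. By Proposition~\ref{prop:geometry}(ii), the zero level is $\{a,\bar a\}$. On this level, $\psi(a,\cdot,Z)$ has the same law as $U_a$.

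Let $L$ be a nonzero level. By Proposition~\ref{prop:geometry}(iii), the signs $F(b)$, $b\in L$, are independent of each other and of $V$. Hence $\E\min_L\chi_b=2^{-|L|}\Pr(|V|>v_0)$, while $\E\chi_a=Q(v_0+\mu)$. It follows that
\[
\E\max_{b\in L}\psi(a,b,Z)\le1-\frac{3\kappa'}{\kappa},\qquad
\kappa':=2^{-r}\Pr(|V|>v_0)-Q(v_0+\mu).
\]
It remains to show that $\kappa'\ge\kappa$. If $r=1$, the inequality $\operatorname{erf}y\ge y/(1+y)$ for $y\ge0$ gives
\[
\kappa'=\tfrac12\operatorname{erf}(\mu/\sqrt2)\ge\tfrac12\operatorname{erf}\bigl(1/(2\tau)\bigr)\ge\kappa .
\]
If $r\ge2$, comparison of the two Gaussian densities on $(v_0,\infty)$ gives $Q(v_0+\mu)\le e^{-2\mu v_0}Q(v_0-\mu)$. Moreover, $2\mu v_0>(r+1)/\sqrt2>(r+1)\log2$. Since $\Pr(|V|>v_0)\ge Q(v_0-\mu)$, we obtain
\[
\kappa'\ge2^{-r-1}Q(v_0-\mu)\ge2^{-r-1}Q(v_0)=\kappa .
\]
Thus $\E\max_L\psi\le-2$, and the receiver is admissible under~\eqref{eq:threshold}. Apply Theorem~\ref{thm:converse} and let $\mu\downarrow\eta$.
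\end{IEEEproof}

Above the threshold, deleting all but two antipodal symbols therefore costs the Euclidean decoder no capacity. When $r=1$, condition~\eqref{eq:threshold} reads
\[
g_*\sqrt\beta\ge104\sqrt{1-\beta}+182\,\sigma_c ,
\]
which holds for all $(\beta,\sigma_c)$ sufficiently near $(1,0)$. For the example $(k,M)=(20,12)$ of~\cite{han}, the values $kv_kg(\pi q/6)$, $q=1,\ldots,5$, are approximately $6.77$, $18.19$, $-10$, $-6.06$ and $10.23$. Hence $r=1$ and $g_*\approx10^{-3}$, so the guaranteed region is small for this example.

\subsection{Arbitrary constellations in strong tangent noise}
Let $\delta_\Theta$ be the greatest chord length of a phantom pair in $\Theta$, with $\delta_\Theta=0$ if there is no such pair.

\begin{theorem}[Phantom limit]\label{thm:limit}
For fixed $k\ge1$, finite $\Theta$ and $\tau>0$,
\begin{equation}
\lim_{s\to\infty}\Ceuc(\Theta)=\Cb\bigl(\delta_\Theta/(2\tau)\bigr)<\log2 .
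\label{eq:limit}
\end{equation}
In particular, the limit is zero for $\Theta_M$ with $M$ odd. If $k\ge2$, then $\Cml(\Theta)\to\log M$.
\end{theorem}

\begin{IEEEproof}
The lower bound is~\eqref{eq:achieve}. For the upper bound, fix $K\ge1$ and $\alpha\in(0,1)$. Let $Z$ equal the input with probability $\alpha$ and be an erasure otherwise. For $b\ne a$, put
\begin{equation}
\psi(a,b,z)=\begin{cases}
-2,&g(b-a)=0,\\
K-\dfrac{K+2}{\alpha}\,\one\{z\text{ is not an erasure}\},&g(b-a)\ne0 .
\end{cases}
\label{eq:erasure}
\end{equation}
On the zero level, $\psi\le\E U_a$. On every other level, $\E\max\psi=-2$. By Proposition~\ref{prop:levels}, the receiver is admissible once $sg_*\ge13(K+2)/\alpha$.

Take a code as in Theorem~\ref{thm:converse}. Let $P_j$ be the conditional law of $X_j$ given $Z^n$, and define
\[
\omega(P)=\sum_{a,b}P(a)P(b)\,\one\{g(b-a)\ne0\}.
\]
The words $X^n$ and $\widetilde X^n$ can differ only at erased positions. Hence~\eqref{eq:key} gives
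\begin{equation}
\frac1n\sum_j\E\,\omega(P_j)\le\frac2K+o(1).
\label{eq:nearclique}
\end{equation}
Now also send $X^n$ through the Gaussian receiver~\eqref{eq:gaussian}, with independent noise. Call its output $Z'^n$, and let $\mathcal I(P)$ be its single-letter mutual information for input law $P$. Theorem~\ref{thm:converse} gives $H(X^n|Z'^n)=o(n)$, so
\begin{equation}
\log|\mathcal C|\le I(X^n;Z^n)+I(X^n;Z'^n|Z^n)+o(n)\le n\alpha\log M+\sum_j\E\,\mathcal I(P_j)+o(n).
\label{eq:twostep}
\end{equation}
If $\omega(P)=0$, Proposition~\ref{prop:geometry}(i) shows that $P$ is supported on one point or one phantom pair. In that case $\mathcal I(P)\le C':=\Cb(\delta_\Theta/(2\tau'))$. Both $\mathcal I$ and $\omega$ are continuous on the simplex. By compactness, for each $\epsilon>0$ there is $\lambda$, independent of $K$, $\alpha$ and $s$, with $\mathcal I\le C'+\epsilon+\lambda\omega$. Combining~\eqref{eq:nearclique} and~\eqref{eq:twostep} yields
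\[
\limsup_{s\to\infty}\Ceuc(\Theta)\le\alpha\log M+C'+\epsilon+2\lambda/K .
\]
Let $K\to\infty$ and $\alpha\to0$, then $\epsilon\to0$, and finally $\tau'\uparrow\tau$. This proves~\eqref{eq:limit}. The claim for odd $M$ follows from Proposition~\ref{prop:geometry}(ii).

If $k\ge2$ and $\hat{\bm t}(a)=\pm\hat{\bm t}(b)$, the first two harmonics give $e^{i(a-b)}=e^{2i(a-b)}$, so $a=b$. Since $\bm Y/\|\bm Y\|\to\pm\hat{\bm t}(a)$ almost surely as $s\to\infty$, the input can be identified with vanishing symbol-error probability. Fano's inequality gives $\Cml\to\log M$.
\end{IEEEproof}

Odd constellations also show what is gained by allowing functions $\psi$ that are not conditional means.

\begin{proposition}[Improvement on the genie-receiver bound]\label{prop:separation}
Fix $k$, $\tau>0$ and $\Theta=\Theta_M$ with $M$ odd. For $sg_*>39$, the single-letter bound~\eqref{eq:converse} gives
\[
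\Ceuc(\Theta_M)\le\frac{39\log M}{sg_*}.
\]
In contrast, there is $c>0$, independent of $s$, such that every joint channel satisfying~\eqref{eq:genie} has $I(X;Z)\ge c$ for uniform $X$.
\end{proposition}

\begin{IEEEproof}
There are no phantom pairs, so the receiver~\eqref{eq:erasure} is separating. Taking $K=1$ and $\alpha=39/(sg_*)$ proves the first claim.

For the second, write $\bm m(a,z)=\bm x(a)+s\phi_a(z)\hat{\bm t}(a)+\tau\bm w_a(z)$, where $\phi_a$ and $\bm w_a$ are the conditional means of $\xi$ and $\bm W$. Put $a^+=a+2\pi/M$ and $\delta_0=\delta(2\pi/M)$. In~\eqref{eq:genie} for the pair $(a,a^+)$, the tangent term is $s(\phi_a-\phi_{a^+})g(2\pi/M)$. These terms cancel when summed over $a$. Wherever $p_{\min}(z):=\min_ap(z|a)$ is positive, we therefore have
\[
M\delta_0^2\le\tau\sum_a\langle\bm x(a^+)-\bm x(a),\bm w_a(z)-\bm w_{a^+}(z)\rangle .
\]
Let $p_{\min}$ have total mass $1-\epsilon$. Under $p(\cdot|a)$, each unit projection of $\bm w_a$ has mean zero and second moment at most one. Cauchy--Schwarz for the measure $p(\cdot|a)-p_{\min}$ gives $\|\int\bm w_a\,p_{\min}\|\le\sqrt\epsilon$. Integrating the last display against $p_{\min}$ yields
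\[
(1-\epsilon)\delta_0\le2\tau\sqrt\epsilon ,
\]
so $\epsilon$ is bounded below independently of $s$. Finally, $\epsilon$ is at most the sum of the total variation distances between the $p(\cdot|a)$ and their average. Pinsker's inequality gives $I(X;Z)\ge2\epsilon^2/M^2$.
\end{IEEEproof}

\subsection{Optimized constellations at every noise fraction}
We now allow the constellation to depend on the noise. Define
\begin{equation}
\Lambda=\log\Bigl(1+\frac k\nu\Bigr)=\log\left(1+k\sqrt{\frac{1-\beta}{\beta+\sigma_c^2}}\right).
\label{eq:Lambda}
\end{equation}

\begin{theorem}[Uniform capacity bounds]\label{thm:gap}
For all $k\ge1$, $\beta\in[0,1)$ and $\sigma_c>0$,
\begin{equation}
\min\Bigl\{\Lambda,\frac1{32\tau^2}\Bigr\}-6\ \le\ \sup_{\Theta\ \mathrm{finite}}\Ceuc(\Theta)\ \le\ \min\Bigl\{\Lambda+7,\frac1{2\tau^2}\Bigr\}.
\label{eq:gap}
\end{equation}
A uniform constellation achieves the lower bound. In particular, the supremum is within seven nats of $\Lambda$ whenever the SNR is at least $32\Lambda$.
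\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} In view of~\eqref{eq:power}, we need only prove the bound $\Lambda+7$. A conditional-mean receiver, as in Remark~\ref{rem:genie}, suffices here. Write
\[
a=\frac{\pi}{2N}(J_a+f_a),\qquad J_a\in\{0,\ldots,4N-1\},\quad f_a\in[0,1),
\]
and set $\varphi(a)=2f_a-16J_a$. Let $\nu G=s\xi+\tau\langle\hat{\bm t}(a),\bm W\rangle$ be the total tangential noise. Take
\[
Z=(J_a\bmod8,\ V),\qquad V=\varphi(a)+\nu G,\qquad
\psi(a,b,Z)=-\tfrac12\delta(b-a)^2+\bigl(V-\varphi(a)\bigr)g(b-a).
\]
Then $\psi(a,\cdot,Z)=\E[S_a|G]$, so the receiver is admissible. Since $\Theta$ is finite, it is separating provided that
\begin{equation}
\bigl(\varphi(b)-\varphi(a)\bigr)g(\Delta)>\delta(\Delta)^2
\quad\text{whenever }\Delta=b-a>0\text{ and }J_a\equiv J_b\ (\mathrm{mod}\ 8).
\label{eq:monotone}
\end{equation}

If $J_a=J_b$, then $k\Delta<\pi/4$, and~\eqref{eq:g} gives $g(\Delta)\ge2v_k\Delta/\pi$. Also $\varphi(b)-\varphi(a)=4N\Delta/\pi$. The product is at least $8Nv_k\Delta^2/\pi^2>v_k^2\Delta^2\ge\delta(\Delta)^2$.

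Otherwise $J_b-J_a=8\ell$ with $2\le2\ell\le N-1$, and $u=\Delta/2$ satisfies $|Nu-2\pi\ell|<\pi/4$. Thus $\cos Nu>1/\sqrt2>|\sin Nu|$. Moreover, $N\min(u,\pi-u)\ge3\pi/4$, so $N\sin u\ge3/2$. By~\eqref{eq:gclosed},
\[
-g(\Delta)\ge\frac{N\sin u-1}{4\sqrt2\,kv_k\sin^2u}\ge\frac{N}{12\sqrt2\,kv_k\sin u}\ge\frac1{3\sqrt2\,Nu}>\frac1{30\ell},
\]
where we used $N^2\ge4kv_k$ and $Nu\le9\pi\ell/4$. Since $\varphi(a)-\varphi(b)\ge126\ell$, the product in~\eqref{eq:monotone} exceeds $4$. This proves~\eqref{eq:monotone}.

The range of $\varphi$ lies in an interval of length $64N\le192k$, so $\Var\,\varphi(X)\le(96k)^2$. Theorem~\ref{thm:converse} gives
\[
\Ceuc(\Theta)\le\log8+\tfrac12\log\bigl(1+(96k/\nu)^2\bigr)\le\Lambda+\log768<\Lambda+7 .
\]

\emph{Lower bound.} For $0<|\Delta|\le\pi$, put $y=k|\Delta|/\pi$. We first show that
\begin{equation}
\delta(\Delta)\ge\min(1,y),\qquad |g(\Delta)|\le\pi\min(1,1/y)\,\delta(\Delta).
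\label{eq:estimates}
\end{equation}
For $y\le1$, equations~\eqref{eq:delta} and~\eqref{eq:g} give $\delta^2\ge4v_k^2\Delta^2/\pi^2\ge y^2$ and $|g|\le v_k|\Delta|\le\pi y$. For $y\ge1$, we have $1/|\sin u|\le k/y$, so~\eqref{eq:dirichlet} gives $\delta^2\ge1$. Each of the $k$ tail sums of $\sum_m\sin m\Delta$ has modulus at most $k/y$. Adding them gives $|g|\le k/(v_ky)\le\sqrt3/y$. This proves~\eqref{eq:estimates}.

We may assume that the left side of~\eqref{eq:gap} is positive. Let $M$ be the largest power of two with
\begin{equation}
M\le\min\bigl\{k/(16\nu),\ e^{1/(32\tau^2)}\bigr\},
\label{eq:M}
\end{equation}
and identify $\Theta_M$ with $\mathbb Z_M$. For $0\le i<\log_2M$, the Gilbert--Varshamov bound provides a code $\mathcal B_i\subset\{0,1\}^n$ with minimum distance at least $4^{-i-1}n$ and size at least $2^ne^{-nh(4^{-i-1})}$. Form the multilevel code
\[
\mathcal D=\Bigl\{\sum_i2^ib^{(i)}:b^{(i)}\in\mathcal B_i\Bigr\}\subset\mathbb Z_M^n .
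\]
Since $\sum_{i\ge1}h(4^{-i})\le\sum_{i\ge1}4^{-i}(1+i\log4)<1$, we have $|\mathcal D|\ge(M/e)^n$.

Take two distinct words of $\mathcal D$, with coordinate offsets $\Delta_j\in[-\pi,\pi]$ and squared distance $D^2=\sum_j\delta(\Delta_j)^2$. Let $i$ be the lowest index at which their binary components differ. Every nonzero offset has $y\ge y_*:=2^{i+1}k/M$, and there are at least $4^{-i-1}n$ such offsets. By~\eqref{eq:estimates}, $D\ge2^{-i-1}\sqrt n\min(1,y_*)$, and
\[
\Bigl(\sum_jg(\Delta_j)^2\Bigr)^{1/2}\le\pi D\,\frac{\min(1,y_*)}{y_*}\le\frac{\pi MD^2}{k\sqrt n}.
\]
The event $\sum_j\xi_j^2\le16n/\pi^2$ has probability tending to one. On it, Cauchy--Schwarz and~\eqref{eq:M} give
\[
s\sum_j\xi_jg(\Delta_j)\le\frac{4sM}{k}D^2\le\frac{D^2}4
\]
for all pairs in $\mathcal D$ simultaneously. Conditionally on this event, each pairwise error probability is at most $Q(D/(4\tau))\le e^{-D^2/(32\tau^2)}$. The exponential bound also holds for a repeated word, where $D=0$.

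Draw codewords independently and uniformly from $\mathcal D$. The average pairwise bound is at most $(e\Sigma/M)^n$, where
\[
\Sigma=\sum_{\Delta\in\Theta_M}e^{-\delta(\Delta)^2/(32\tau^2)}\le\sum_{q\in\mathbb Z}e^{-32q^2}+Me^{-1/(32\tau^2)}<2.1 .
\]
Here we used~\eqref{eq:estimates} and $2k/M\ge32\tau$. By the union bound, every rate below $\log M-1-\log2.1$ is achievable. Our assumption implies $k/\nu\ge1$, so $\log(k/\nu)\ge\Lambda-\log2$. The maximality of $M$ then gives
\[
\log M\ge\min\{\Lambda,1/(32\tau^2)\}-\log64 .
\]
Since $\log64+1+\log2.1<6$, the lower bound follows.
\end{IEEEproof}

At fixed $\beta\in(0,1)$ and vanishing channel noise, the optimized Euclidean capacity thus stays within an absolute constant of $\log(1+k\sqrt{(1-\beta)/\beta})$. Neither a denser constellation nor a better code removes this ceiling.

\section{Conclusion}
On a uniform even Fourier-curve constellation, tangent noise above the threshold~\eqref{eq:threshold} reduces the capacity of Euclidean decoding exactly to that of one antipodal pair. On any finite constellation at fixed SNR, the strong-noise limit is the capacity of the longest phantom chord. It is below one bit because the curve contains no phantom triangle, although the matched capacity tends to $\log M$ when $k\ge2$.

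At high SNR, the capacity optimized over constellations is determined up to an additive constant by the single ratio $k/\nu$. The smallest noise level at which~\eqref{eq:exact} holds, and the exact capacity below that level, remain open.

\end{document}
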